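# Error Exponents for Oblivious Relaying without Binning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In oblivious relaying, the output of a discrete memoryless channel is compressed by a relay that does not know the channel codebook. Wu and Joudeh obtained an achievable error exponent for this problem under the constant composition ensemble, using quantization, binning, and joint decoding over a bin. We give a short proof of their theorem, for all finite alphabets and all rates, in which no binning occurs. The relay erases part of the test channel output so that it fits the link, and two chain-rule inequalities show that the erasures cost no more than the bins did. What remains is the textbook analysis of maximum mutual information decoding. The same quantizer yields the Kelly–Wagner exponent for lossless source coding with a helper. By a separate argument, we show that the oblivious relaying exponent is exact for this ensemble at every positive message rate, once the supremum over input distributions and finite auxiliary alphabets is taken.

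## I. Introduction

Consider a transmitter that reaches its receiver only through a relay. The first hop is a discrete memoryless channel (DMC), and the second is a noiseless link of rate $B$. The relay knows the distribution from which the channel codebook was drawn, but not the codebook itself. This model, introduced by Sanderovich *et al.* [2], is called oblivious relaying or the information bottleneck (IB) channel. Its finite blocklength performance is studied in [3].

### A. Channel Reliability

Wu and Joudeh [1, Theorem 1] proved a lower bound on the reliability function of the IB channel under the constant composition ensemble. Their relay quantizes its observation through a test channel that depends on the observed type. When the quantizer's rate exceeds $B$, the relay forwards a bin index, and the receiver searches jointly over messages and members of the bin. The analysis estimates intersections of conditional type classes and sums the estimates over the quantization codebook.

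Binning is introduced in [1] to improve on plain quantization. We show that plain quantization attains the same exponent, and this shortens both the scheme and its analysis.

### B. Connections to Source Coding with a Helper

The closest earlier argument is that of Kelly and Wagner [4] for the Wyner–Ahlswede–Körner (WAK) problem [5], [6]. Their helper also quantizes and then bins, and their decoder searches over a pair of bins. Their exponent is rederived in [1] by permuting IB channel codes.

Quantization without binning gives exact exponents in two neighboring problems: guessing with compressed side information [7] and IB source coding [8]. Those works restrict the test channel to the link rate from the outset. The bounds in [1] and [4] allow test channels of any rate, and the step supplied here is the removal of the excess rate at no loss.

### C. Contributions and Organization

Our main contribution is a self-contained proof of [1, Theorem 1], which occupies Section IV. It has two parts.

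1. A test channel of excessive rate is followed by erasures. The chain rule compares the result with the original test channel, and the same comparison absorbs the rounding to types.
2. The error probability is bounded by counting input–output pairs once and applying the union bound over messages.

Type covering [9] and maximum mutual information (MMI) decoding [10] are classical, and the count in the second part is of the kind used in [4], [7], [8]. Erasing a quantizer's output is a known device for comparing compress-forward *rate* expressions; see [11, Ch. 16] and [12]. Here it is applied to exponents, where the Markov chain $X\to Y\to U$ need not hold.

Sections II and III give the model and the results. Two supplements follow the main proof and are not needed for it. Section V proves a matching converse for positive message rates and unrestricted finite auxiliary alphabets. Section VI treats the WAK problem. The capacity converse, the cardinality bounds and the mismatched decoding results of [1] are separate statements that we do not reprove.

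### D. Notation

All alphabets are finite, logarithms are natural, and $|a|^+=\max\{a,0\}$. The types of length $n$ on $\mathcal X$ form the set $\mathcal P_n(\mathcal X)$. Type classes and conditional type classes are written $\mathcal T_n(Q_X)$ and $\mathcal T_n(Q_{X|Y}|\mathbf y)$. Information measures are evaluated under the pmf $Q$ being discussed. For a DMC $W$, put $D_Q=D(Q_{Y|X}\|W|Q_X)$.

We write $a\lesssim b$ if $a\le (n+1)^c\,b$, where $c$ depends only on the alphabet sizes. We use the following standard facts [10, Ch. 2].

- The number of joint types is $\lesssim1$.
- If $Q_{XY}$ is a joint type and $\mathbf y$ has type $Q_Y$, then $e^{nH(X|Y)}\lesssim|\mathcal T_n(Q_{X|Y}|\mathbf y)|\le e^{nH(X|Y)}$, and likewise without conditioning. Hence a uniform element of $\mathcal T_n(Q_X)$ has joint type $Q_{XY}$ with $\mathbf y$ with probability $e^{-nI(X;Y)}$, up to polynomial factors.
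- If $(\mathbf x,\mathbf y)$ has type $Q_{XY}$, then $W^n(\mathbf y|\mathbf x)=e^{-n(D_Q+H(Y|X))}$.
- Changing each entry of a pmf by $O(1/n)$ changes its entropies by $O(n^{-1}\log n)$, uniformly over pmfs.

## II. Problem Setup

Fix a DMC $W$ from $\mathcal X$ to $\mathcal Y$ and rates $R,B\ge0$. A code of composition $P\in\mathcal P_n(\mathcal X)$ has $N=\lceil e^{nR}\rceil$ equiprobable messages. Its codewords $\mathbf X(1),\dots,\mathbf X(N)$ are independent and uniform on $\mathcal T_n(P)$.

The relay applies to the channel output $\mathbf Y$ a map $\varphi_n$ that takes at most $e^{nB}$ values and does not depend on the codebook. The receiver estimates the message from $\varphi_n(\mathbf Y)$ and the codebook.

Let $\bar\lambda$ be the error probability, averaged over messages and codebooks. Let $\bar\lambda_n^*$ be its minimum over compositions, relay maps and decoders. The reliability function is

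$$E(R,B)=\liminf_{n\to\infty}-\frac1n\log\bar\lambda_n^*.$$

## III. Main Results and Discussions

### A. Achievable Error Exponent

For a finite alphabet $\mathcal U$ and a pmf $Q$ on $\mathcal X\times\mathcal Y\times\mathcal U$, define

$$F(Q)=D_Q+I(X;U|Y)+\Big|I(X;U)-R-|I(Y;U)-B|^+\Big|^+.$$

The exponent of [1] is

$$E_{\rm r}(R,B,P)=\min_{Q_Y}\ \sup_{V}\ \min_{\substack{Q:\ Q_X=P,\\ Q_{YU}=Q_Y\times V}}F(Q), \tag{1}$$

where $V$ ranges over test channels from $\mathcal Y$ to $\mathcal U$. It is finite, since $Q=P\times W\times V$ has $F(Q)\le\log|\mathcal X|$ for every $V$.

**Theorem 1.** *Fix $R,B\ge0$ and a finite alphabet $\mathcal U$. For all large $n$ and every $P\in\mathcal P_n(\mathcal X)$, quantization without binning and MMI decoding achieve*

$$-\frac1n\log\bar\lambda\ \ge\ E_{\rm r}(R,B,P)-O(n^{-1/2}), \tag{2}$$

*uniformly in $P$. Consequently, with the supremum over all pmfs $P$ on $\mathcal X$,*

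$$E(R,B)\ \ge\ \sup_P E_{\rm r}(R,B,P). \tag{3}$$

*Proof.* See Section IV.

Inequality (3) is [1, Theorem 1]. In that paper, the term $|I(Y;U)-B|^+$ is the exponent of the bin size. Here it is the information about $Y$ that the relay erases, and this bounds the information lost about $X$.

### B. Converse

**Theorem 2.** *Fix $R>0$, $B\ge0$ and $\epsilon>0$. There is a finite alphabet $\mathcal U$, depending only on $\epsilon$ and $\mathcal Y$, such that for all large $n$, every code of any composition $P\in\mathcal P_n(\mathcal X)$ satisfies*

$$-\frac1n\log\bar\lambda\ \le\ E_{\rm r}(R,B,P)+2\epsilon.$$

*Consequently, for $R>0$,*

$$E(R,B)=\sup_{\mathcal U\text{ finite}}\ \sup_P E_{\rm r}(R,B,P).$$

*Proof.* See Section V.

Whether upper and lower bounds meet below capacity is left open in [1, Section VIII]. Theorem 2 needs no critical rate because obliviousness is modeled by an ensemble average. In this respect it parallels Gallager's result that the random coding bound for a DMC is tight for the average code [13].

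### C. Connections to the WAK Problem

Let $(\mathbf X,\mathbf Y)$ be i.i.d. with law $P_{XY}$. An encoder describes $\mathbf X$ by one of at most $e^{nR}$ indices, and a helper describes $\mathbf Y$ by one of at most $e^{nB}$ indices. The receiver must recover $\mathbf X$ from the two indices. Let $E_{\rm h}(R,B)$ be the corresponding reliability function, and put

$$G_R(Q)=D(Q_{XY}\|P_{XY})+I(X;U|Y)+\Big|R-H(X|U)-|I(Y;U)-B|^+\Big|^+.$$

**Theorem 3** ([4, Theorem 1]; [1, Theorem 4]). *For $R>0$, $B\ge0$ and any finite $\mathcal U$,*

$$E_{\rm h}(R,B)\ \ge\ \min_{Q_Y}\ \sup_V\ \min_{\substack{Q:\ H(Q_X)\ge R,\\ Q_{YU}=Q_Y\times V}}G_R(Q), \tag{4}$$

*where an empty minimum is $+\infty$. The helper need not bin.*

*Proof.* See Section VI.

## IV. Achievable Error Exponent

### A. Bottleneck Codebook

Let $\mathcal Z=\mathcal U\cup\{\mathsf e\}$, where $\mathsf e$ is a new erasure symbol.

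**Lemma 1.** *Fix $B\ge0$. There is a sequence $\epsilon_n=O(n^{-1/2})$ for which the following holds for all large $n$. Assign an arbitrary test channel $V_{Q_Y}$ to each $Q_Y\in\mathcal P_n(\mathcal Y)$. Then there is a map $\mathbf z:\mathcal Y^n\to\mathcal Z^n$ with at most $e^{nB}$ values such that the joint type $Q_{XYZ}$ of every triple $(\mathbf x,\mathbf y,\mathbf z(\mathbf y))$ extends to a pmf $Q_{XYZU}$ satisfying $Q_{YU}=Q_Y\times V_{Q_Y}$ and*

$$I(X;Z|Y)\ge I(X;U|Y), \tag{5}$$

$$I(X;Z)\ge I(X;U)-|I(Y;U)-B|^+-\epsilon_n. \tag{6}$$

*Proof.* **Erasing.** Suppose first that $B>0$. Fix a type $Q_Y$, and put

$$Q_{YU}=Q_Y\times V_{Q_Y},\qquad J=I(Y;U),\qquad \theta=(1-n^{-1/2})\frac{B}{\max\{B,J\}}.$$

Let $Z$ equal either $U$ or $\mathsf e$, with

$$Q(Y=y,\,U=Z=u)=\frac{\lfloor n\theta\,Q_{YU}(y,u)\rfloor}{n}.$$

These entries and those of $Q_Y$ are multiples of $1/n$, so $Q_{YZ}$ is a type. Without the floor, $U$ would be erased independently with probability $1-\theta$, giving $I(Y;Z)=\theta J$ and $I(Y;U|Z)=(1-\theta)J$. The floor moves each probability by at most $1/n$. Therefore

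$$I(Y;Z)\le B-Bn^{-1/2}+O(n^{-1}\log n), \tag{7}$$

$$I(Y;U|Z)\le|J-B|^++\epsilon_n, \tag{8}$$

where $\epsilon_n=Bn^{-1/2}+O(n^{-1}\log n)$.

**Covering.** A uniform element of $\mathcal T_n(Q_Z)$ has joint type $Q_{YZ}$ with a given $\mathbf y\in\mathcal T_n(Q_Y)$ with probability $p\gtrsim e^{-nI(Y;Z)}$. After $k=\lfloor n\log|\mathcal Y|/p\rfloor+1$ independent draws, the expected number of unmatched $\mathbf y$ is at most $|\mathcal Y|^ne^{-kp}<1$. Fix draws that match every $\mathbf y$, and let $\mathbf z(\mathbf y)$ be a match.

By (7), all types together use at most $e^{nB-B\sqrt n+O(\log n)}\le e^{nB}$ sequences. If $B=0$, take $Z=\mathsf e$ instead. Then one sequence suffices and (8) still holds.

**Comparing.** The joint type of $(\mathbf x,\mathbf y,\mathbf z(\mathbf y))$ has the marginal $Q_{YZ}$ constructed above. Extend it by $Q_{XYZU}=Q_{XYZ}\times Q_{U|YZ}$. This preserves $Q_{YZU}$ and makes $I(X;U|Y,Z)=0$. By the chain rule,

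$$I(X;U|Y)\le I(X;Z,U|Y)=I(X;Z|Y),$$

$$I(X;U)\le I(X;Z)+I(X,Y;U|Z)=I(X;Z)+I(Y;U|Z).$$

Together with (8), these are (5) and (6). ∎

### B. Encoding and Decoding

Fix $P\in\mathcal P_n(\mathcal X)$. For each type $Q_Y$, choose $V_{Q_Y}$ so that the inner minimum in (1) is at least $E_{\rm r}(R,B,P)-1/n$, and apply Lemma 1.

The relay forwards $\mathbf z(\mathbf Y)$. The receiver selects the codeword that has the largest empirical mutual information with $\mathbf z(\mathbf Y)$.

### C. Error Probability

Let $\mathbf X$ be the transmitted codeword, and fix a joint type $Q_{XYZ}$ that $(\mathbf X,\mathbf Y,\mathbf z(\mathbf Y))$ can take. Choosing first $\mathbf y$ and then $\mathbf x$ shows that

$$\#\{(\mathbf x,\mathbf y):(\mathbf x,\mathbf y,\mathbf z(\mathbf y))\text{ has type }Q_{XYZ}\}\le e^{n(H(Y)+H(X|Y,Z))}. \tag{9}$$

Each such pair has probability $W^n(\mathbf y|\mathbf x)/|\mathcal T_n(P)|\lesssim e^{-n(D_Q+H(X,Y))}$. So the type occurs with probability $\lesssim e^{-n(D_Q+I(X;Z|Y))}$.

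Every other codeword is independent of $(\mathbf X,\mathbf Y)$. It therefore reaches empirical mutual information $I(X;Z)$ or more with probability $\lesssim e^{-nI(X;Z)}$. By the union bound, the conditional error probability is $\lesssim e^{-n|I(X;Z)-R|^+}$. Summing over types gives

$$\bar\lambda\lesssim\max_{Q_{XYZ}}\exp\Big\{-n\big(D_Q+I(X;Z|Y)+|I(X;Z)-R|^+\big)\Big\}. \tag{10}$$

### D. Error Exponent

By (5) and (6), the sum in parentheses in (10) is at least $F(Q_{XYU})-\epsilon_n$. Since $Q_X=P$ and $Q_{YU}=Q_Y\times V_{Q_Y}$, our choice of $V_{Q_Y}$ gives $F(Q_{XYU})\ge E_{\rm r}(R,B,P)-1/n$. This proves (2).

For (3), apply (2) to types $P_n$ converging to an arbitrary pmf $P$. It suffices that $E_{\rm r}(R,B,\cdot)$ be lower semicontinuous. The function $F$, set to $+\infty$ off the closed constraint set in (1), is jointly lower semicontinuous in $(P,Q_Y,V,Q)$. Minima over a fixed compact set and arbitrary suprema both preserve this property. Theorem 1 follows. ∎

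## V. Converse

We extract a test channel from an arbitrary relay. As in the converse arguments of [7], [8], [14], the auxiliary variable is built from the relay's index and past outputs. We quantize it to a finite alphabet and then count sequences, which keeps the codeword composition exact.

Let $\mathcal U$ be a finite set of pmfs on $\mathcal Y$ such that every pmf $p$ satisfies $p\le e^\epsilon u$ pointwise for some $u\in\mathcal U$. For an integer $k\ge|\mathcal Y|/\epsilon$, the normalizations of the vectors $(\lceil kp(y)\rceil)_y$ form such a set.

### A. Cells of the Relay

Fix a code of composition $P$ and a type $Q_Y$. The *cells* are the nonempty sets $C=\varphi_n^{-1}(l)\cap\mathcal T_n(Q_Y)$.

Under the uniform distribution on $C$, let $p_i(\cdot|y^{i-1})$ be the conditional law of the $i$th symbol, defined arbitrarily on null prefixes. Choose $u_i=u_i(y^{i-1})\in\mathcal U$ with $p_i\le e^\epsilon u_i$, and write $\mathbf u_C(\mathbf y)=(u_1,\dots,u_n)$.

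If $\mathbf y\in C$ and $(\mathbf y,\mathbf u_C(\mathbf y))$ has type $Q_{YU}$, then cross-entropy dominates entropy, so

$$\frac1{|C|}=\prod_ip_i(y_i|y^{i-1})\le e^{n\epsilon}\prod_iu_i(y_i)\le e^{-n(H(Y|U)-\epsilon)}. \tag{11}$$

For every $\mathbf x$ and every joint type $Q$, we also have

$$\#\{\mathbf y:(\mathbf x,\mathbf y,\mathbf u_C(\mathbf y))\text{ has type }Q\}\le e^{nH(Y|X,U)}. \tag{12}$$

Indeed, $u_i$ depends only on $y^{i-1}$, so $\prod_iQ_{Y|XU}(y_i|x_i,u_i)$ is a pmf in $\mathbf y$. It gives mass $e^{-nH(Y|X,U)}$ to every sequence counted. The same bound holds with $\mathbf x$ and $X$ omitted.

In each cell, keep a largest subset $A$ on which the type of $(\mathbf y,\mathbf u_C(\mathbf y))$ is constant. Then $|A|\gtrsim|C|$. By pigeonholing over types and using (11) and (12), we obtain a family $\mathcal A$ of these sets, all with one type $Q_{YU}$, such that

$$\sum_{A\in\mathcal A}|A|\gtrsim e^{nH(Y)},\qquad e^{n(H(Y|U)-\epsilon)}\lesssim|A|\le e^{nH(Y|U)}. \tag{13}$$

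Since $|\mathcal A|\le e^{nB}$, this forces

$$I(Y;U)\le B+O(n^{-1}\log n). \tag{14}$$

### B. Error Probability

Let $Q$ be any joint type with marginals $P$ and $Q_{YU}$, and with $D_Q<\infty$. For $A\in\mathcal A$ contained in the cell $C$, define

$$a_A(\mathbf x)=e^{-nH(Y|X,U)}\,\#\{\mathbf y\in A:(\mathbf x,\mathbf y,\mathbf u_C(\mathbf y))\text{ has type }Q\}.$$

By (12), $a_A$ takes values in $[0,1]$. Moreover,

$$W^n(A|\mathbf x)\ge a_A(\mathbf x)\,e^{-n(D_Q+I(Y;U|X))}.$$

Counting $\mathbf x$ for each $\mathbf y\in A$ shows that the mean of $a_A$ on $\mathcal T_n(P)$ satisfies

$$\mu_A\gtrsim|A|\,e^{n(H(X|Y,U)-H(Y|X,U)-H(X))}=|A|\,e^{-n(H(Y|U)+I(X;U))}.$$

By (13),

$$\mu_A\gtrsim e^{-n(I(X;U)+\epsilon)},\qquad\sum_A\mu_A\gtrsim e^{n(I(Y;U)-I(X;U))}. \tag{15}$$

Given the codebook, the receiver outputs a single message on all of $A$. Hence

$$\bar\lambda\ge e^{-n(D_Q+I(Y;U|X))}\sum_A\frac1N\,\mathbb E\Big[\sum_ma_A(\mathbf X(m))-\max_ma_A(\mathbf X(m))\Big].$$

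For numbers in $[0,1]$ we have $\max_ma_m\le1-\prod_m(1-a_m)$. By independence of the codewords, the expectation is at least

$$N\mu_A-1+(1-\mu_A)^N=\mu_A\sum_{j=0}^{N-1}\big(1-(1-\mu_A)^j\big)\ge\frac{N-1}{4}\,\mu_A\min\{1,N\mu_A\}.$$

The last step uses $1-(1-\mu)^j\ge\frac12\min\{1,j\mu\}\ge\frac{j}{2N}\min\{1,N\mu\}$. Since $R>0$, we have $N\ge2$. Combining (15) with the identity $I(Y;U|X)+I(X;U)-I(Y;U)=I(X;U|Y)$ gives

$$\bar\lambda\gtrsim\exp\Big\{-n\big(D_Q+I(X;U|Y)+|I(X;U)-R|^++\epsilon\big)\Big\}.$$

In view of (14),

$$-\frac1n\log\bar\lambda\le F(Q)+\epsilon+O(n^{-1}\log n). \tag{16}$$

### C. Optimizing over Types

Call a pmf *admissible* if it vanishes wherever $W(y|x)=0$. Let $Q_Y^*$ attain the outer minimum in (1). Since $E_{\rm r}$ is finite, some admissible pmf has marginals $P$ and $Q_Y^*$. Round each of its entries up or down to a multiple of $1/n$, preserving the row sums. This gives an admissible joint type $S$ with $S_X=P$ and with $S_Y$ within $O(1/n)$ of $Q_Y^*$.

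Apply Section V-A to $Q_Y=S_Y$, and write the resulting type as $Q_{YU}=Q_Y\times V$. By the choice of $Q_Y^*$, some admissible $Q^*$ has marginals $P$ and $Q_Y^*\times V$ and satisfies $F(Q^*)\le E_{\rm r}(R,B,P)$.

The admissible pmf $S\times V$ has marginals $P$ and $Q_{YU}$. Lemma 2 in the Appendix therefore gives an admissible type $Q$ with these marginals that is within $O(1/n)$ of $Q^*$. On admissible pmfs, $D_Q=-H(Y|X)-\mathbb E_Q\log W(Y|X)$, so

$$F(Q)\le F(Q^*)+O(n^{-1}\log n).$$

All constants depend only on $W$ and $\epsilon$. Substituting in (16) proves the first assertion of Theorem 2. The second follows from Theorem 1 on letting $\epsilon\to0$. ∎

## VI. Connections to the WAK Problem

Fix $\beta$ below the right side of (4), and put $R_n=R-n^{-1/2}$. By the argument of Section IV-D, that right side is lower semicontinuous in $R$. For large $n$, we can thus choose each $V_{Q_Y}$ so that $G_{R_n}(Q)>\beta$ whenever $Q_{YU}=Q_Y\times V_{Q_Y}$ and $H(Q_X)\ge R_n$. The helper forwards $\mathbf z(\mathbf Y)$ from Lemma 1.

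Source sequences of empirical entropy below $R_n$ receive private indices and cause no error. There are $\lesssim e^{nR_n}$ of them. Each remaining sequence receives an independent uniform label from a separate set of size $\lceil e^{nR_n}\rceil$. For large $n$, at most $e^{nR}$ indices are used in total. Among the sequences with the received label, the receiver selects one of least empirical conditional entropy given $\mathbf z(\mathbf Y)$.

By (9), a joint type $Q_{XYZ}$ occurs with probability at most $e^{-n(D(Q_{XY}\|P_{XY})+I(X;Z|Y))}$. Given a triple of this type, there are $\lesssim e^{nH(X|Z)}$ competing sequences. The conditional error probability is therefore $\lesssim e^{-n|R_n-H(X|Z)|^+}$.

Inequality (6) can be written as $H(X|Z)\le H(X|U)+|I(Y;U)-B|^++\epsilon_n$. Together with (5), it shows that each type with $H(Q_X)\ge R_n$ contributes

$$\lesssim e^{-n(G_{R_n}(Q_{XYU})-\epsilon_n)}\le e^{-n(\beta-\epsilon_n)}.$$

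Summing over types and fixing a labeling no worse than the average proves Theorem 3. ∎

## VII. Concluding Remarks

The exponents of [1] and [4] can be attained without binning at the relay or helper, by adding one erasure symbol to the quantizer's alphabet. Three questions remain outside our results.

1. The alphabet in Theorem 2 grows as $\epsilon\to0$. We have not shown that a single finite alphabet attains the supremum.
2. Lemma 1 changes the quantizer's output, so it does not settle whether binning helps when the decoding metric is prescribed.
3. The converse relies on independent random codewords. It does not show that (4) is tight for the WAK problem, where the source encoder can be chosen freely.

## Appendix: Rounding with Prescribed Marginals

This lemma is used only in Section V-C.

**Lemma 2.** *Let $\mathcal S$ be a subset of a product of two finite sets. Let $P_1,P_2$ be types of length $n$ that are the marginals of some pmf supported on $\mathcal S$. Suppose that a pmf $Q^*$ supported on $\mathcal S$ has marginals within $\delta$ of $P_1,P_2$ in each entry. Then some type of length $n$ supported on $\mathcal S$ has marginals $P_1,P_2$ and is within $c\delta+1/n$ of $Q^*$ in each entry, where $c$ depends only on $\mathcal S$.*

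*Proof.* Hoffman's bound [15] states that for every real matrix $M$ there is a constant $c$ with the following property. Whenever $\{v:Mv\le b\}$ is nonempty, each $v_0$ lies within sup-norm distance $c\max_i|(Mv_0-b)_i|^+$ of this set.

Apply it to the nonnegativity and marginal constraints on $\mathbb R^{\mathcal S}$. We obtain a pmf $Q'$ on $\mathcal S$ with marginals $P_1,P_2$ that is within $c\delta$ of $Q^*$.

The arrays on $\mathcal S$ with marginals $nP_1,nP_2$ and entries between $\lfloor nQ'\rfloor$ and $\lceil nQ'\rceil$ form a polytope containing $nQ'$. Its vertices are integral, because the incidence matrix of a bipartite graph is totally unimodular [16, Ch. 19]. Divide any vertex by $n$. ∎
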